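# Structured Liftings of Markov Chains: Mixed Conductance and the Performance-Complexity Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract** – Structured variational methods for distributed inference have been modeled by Markov chains that are non-reversible inside clusters and reversible between them. This paper asks how fast such chains can be. We fix any lazy reversible chain and any clustering, and consider all liftings that satisfy detailed balance between clusters. Every node, gateways included, may hold several states. The best mixing time lies between $\Omega(1/\Lambda)$ and $O(\log^2(1/\pi_{\min})/\Lambda)$, where $\pi_{\min}$ is the least stationary probability and $\Lambda$ is a mixed conductance that interpolates between the conductance and the spectral gap. We then determine the tradeoff between performance and complexity. Let the original chain have relaxation time $\tau$. With at most $m\ge2$ nodes per cluster, at most $k\ge2$ states per node, and probability at most $\beta\in[1/\tau,1]$ of moving within a cluster, the mixing time is

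$$\Omega\big(\max\{(\tau/\beta)^{1/2},\ (\tau/m)^{2/3},\ \tau/(km^2)\}\big).$$

For all values of the parameters, some weighted network attains this order. In particular, clusters of two nodes can reduce $\tau$ to $\tau^{2/3}$, and no further.

## I. INTRODUCTION

Message passing with memory can be much faster than local averaging, but it costs storage and communication. Structured variational methods compromise by running belief propagation (BP) inside clusters and mean field updates between them. Zhang and Dai [1] model this scheme by a hybrid Markov chain, with a non-reversible edge process inside the clusters and a reversible vertex process between them. For the $n\times n$ torus cut into $s\times s$ square clusters, they state a mixing time of $O(s^{1/2}n^{3/2})$ and derive a performance-complexity tradeoff from it. We ask what the best such hybrid can achieve, on any network and for any clustering.

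The two extreme clusterings are understood through the theory of lifting, which began with the non-reversible walk of Diaconis, Holmes and Neal [2]. A single cluster imposes no restriction. In that case Chen, Lovász and Pak [3] showed, for a stopping-rule version of the mixing time, that the optimum is the inverse conductance up to a factor $\log(1/\pi_{\min})$. They also showed that reversible liftings, the natural opposite extreme, gain at most such a factor. Later work treats the size of the lifting [4], continuous state spaces [5], initialization and invariance constraints [6], and $L^2$ relaxation times [7]. Mathieu [8] proved diffusive bounds for chains made of short cycles, with constants depending on the cycle length. Ding, Maros and Scutari [9] give convergence rates for a particular algorithm that combines message passing in tree clusters with Jacobi updates between them. To our knowledge, no characterization is known between the two extremes.

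The difficulty is that a link obeying detailed balance carries no net current between any two states, so it seems bound to destroy the momentum of the walk. We show that momentum can be carried across such a link, at a price in link capacity. Optimizing this price leads to a single variational quantity, which determines the best mixing time up to a squared logarithm (Theorems 1 and 2). It also leads to a tradeoff among cluster size, memory and intra-cluster traffic that is tight up to constants over weighted networks (Theorems 3 and 4). For the square clusters of [1], the optimum is $\Theta(ns)$. These results concern the Markov chain model, in which the designer chooses the dynamics. They are not convergence bounds for BP under a given prior.

Section II sets up the model. Section III characterizes the optimal mixing time, Section IV treats the tradeoff, and Section V concludes.

## II. STRUCTURED LIFTINGS AND PROBLEM FORMULATION

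### A. Structured Liftings

Let $P$ be an irreducible reversible chain on a set $V$ of $N\ge2$ nodes. We assume throughout that it is lazy, that is, $P(v,v)\ge1/2$. Let $\pi$ be its stationary distribution and $Q(u,v)=\pi(u)P(u,v)$ its flow. The edges $e=uv$ of the network are the pairs $u\ne v$ with $Q_e:=Q(u,v)>0$. Laziness gives

$$\sum_{e=uv}Q_e\,\big(h(u)+h(v)\big)\le\frac12\sum_v\pi(v)h(v)\qquad\text{for all }h\ge0. \tag{1}$$

A *clustering* is a partition of $V$. It divides the edges into intra-cluster edges $E_{\rm in}$ and inter-cluster edges $E_{\rm out}$. Endpoints of inter-cluster edges are called *gateways*.

A *lifting* [3] is an irreducible chain $\hat P$ on a finite set $\hat V$, with stationary distribution $\hat\pi$ and flow $\hat Q$, together with a map $\varphi:\hat V\to V$ such that

$$\sum_{\varphi(x)=u,\ \varphi(y)=v}\hat Q(x,y)=Q(u,v)\qquad\text{for all }u,v\in V. \tag{2}$$

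We say that node $\varphi(x)$ *holds* state $x$. A lifting defines a linear averaging algorithm that stores one number per state [4]. We call the lifting *structured* if

$$\hat Q(x,y)=\hat Q(y,x)\quad\text{whenever }\varphi(x),\varphi(y)\text{ lie in different clusters.} \tag{3}$$

Every lifting whose gateways hold one state each satisfies (3), whatever it does elsewhere. Our lower bounds therefore cover memoryless gateways. Our constructions use several states per gateway.

The mixing time $t_{\rm mix}$ is the least $t$ with $\|\hat P^t(x,\cdot)-\hat\pi\|_{TV}\le1/4$ for all $x\in\hat V$. Let $T^*$ be its minimum over structured liftings. We will use Doeblin's criterion: if $\hat P^t(x,\cdot)\ge c\,\nu$ for all $x$ and one probability measure $\nu$, then $t_{\rm mix}=O(t/c)$. All implied constants in this paper are absolute.

### B. Mixed Conductance

Write $\nabla_ef=f(u)-f(v)$ for $e=uv$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Put $D(f)=\sum_eQ_e(\nabla_ef)^2$. The spectral gap is $\lambda=\min_fD(f)/\mathrm{Var}_\pi f$, and the relaxation time is $\tau=1/\lambda$. Call $f$ *admissible* if $f\ge0$, $\|f\|=1$ and $\pi(f>0)\le1/2$. The *mixed conductance* is

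$$\Lambda=\min_{f\text{ admissible}}\mathcal E(f),\qquad \mathcal E(f)=\sum_{e\in E_{\rm in}}Q_e\,|\nabla_e(f^2)|+\sum_{e\in E_{\rm out}}Q_e\,(\nabla_ef)^2. \tag{4}$$

For a single cluster, decomposing $f^2$ into level sets shows that $\Lambda$ equals the conductance $\Phi=\min_{0<\pi(S)\le1/2}Q(S,S^c)/\pi(S)$. In general $(\nabla_ef)^2\le|\nabla_e(f^2)|$ for $f\ge0$, and admissible functions have variance at least $1/2$. Hence $\lambda/2\le\Lambda\le\Phi\le1/2$.

As in the standard proof of Cheeger's inequality [10], the positive or negative part of a second eigenfunction gives an admissible $f_0$ with

$$D(f_0)\le\lambda. \tag{5}$$

For singleton clusters it follows that $\lambda/2\le\Lambda\le\lambda$.

## III. CONVERGENCE RATE OF STRUCTURED LIFTINGS

### A. Lower Bound

We first give a test that applies to every lifting. Let $f$ be admissible and $g=f^2\circ\varphi$. For a function $\gamma\ge0$ on the arcs of $\hat P$, define its outgoing and incoming averages

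$$\gamma^+(x)=\sum_y\frac{\hat Q(x,y)}{\hat\pi(x)}\gamma(x,y),\qquad\gamma^-(y)=\sum_x\frac{\hat Q(x,y)}{\hat\pi(y)}\gamma(x,y).$$

Let $\chi(a,b)=(a-b)^2/(a+b)$, with $\chi(0,0)=0$, and let $\|\cdot\|_1$ be the norm of $L^1(\hat\pi)$. Put

$$\eta=\|\gamma^+-\gamma^-\|_1+\sum_{x,y}\hat Q(x,y)\,\chi\big(\gamma(x,y),g(x)\big). \tag{6}$$

**Lemma 1:** *For every lifting and every such $f$ and $\gamma$, we have $t_{\rm mix}\ge1/(2000\,\eta)$.*

*Proof:* Let $H(a,b)=ab/(a+b)$ for $a,b\ge0$, with $H(0,0)=0$. This function is concave and homogeneous of degree one. It is nondecreasing and 1-Lipschitz in each variable. For $a>0$,

$$H(a,b')=H(a,b)+\partial_bH(a,b)\,(b'-b)-\frac{a^2(b'-b)^2}{(a+b)^2(a+b')}.$$

The last fraction is at most $\chi(b',b)$, because $(a+b)(a+b')\ge a(b+b')$. Take $b=g(x)$ and $b'=\gamma(x,y)$, and average over $y$. Since a tangent lies above a concave function,

$$\sum_y\hat P(x,y)H\big(a,\gamma(x,y)\big)\ge H\big(a,\gamma^+(x)\big)-\sum_y\hat P(x,y)\chi\big(\gamma(x,y),g(x)\big). \tag{7}$$

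This also holds for $a=0$.

Start the chain with density $\rho_0=g$ with respect to $\hat\pi$. Let $\rho_t$ be its density at time $t$, and put $A_t=\sum_x\hat\pi(x)H(\rho_t(x),\gamma^+(x))$. Replace $\gamma^+$ by $\gamma^-$, apply Jensen's inequality at each state, and then use (7). This gives

$$A_{t+1}\ge\sum_{x,y}\hat Q(x,y)H\big(\rho_t(x),\gamma(x,y)\big)-\|\gamma^+-\gamma^-\|_1\ge A_t-\eta .$$

Let $\Delta=\sum\hat Q(x,y)|\gamma(x,y)-g(x)|$, so that $\|\gamma^+-g\|_1\le\Delta$. The Cauchy–Schwarz inequality gives $\Delta^2\le\eta(2+\Delta)$, and hence $\Delta\le\eta+\sqrt{2\eta}$. Also $A_0\ge1/2-\Delta$.

At time $t=t_{\rm mix}\ge1$, the chain is in $\{g>0\}$ with probability at most $3/4$. Concavity and homogeneity then give $A_t\le H(3/4,1)+\Delta=3/7+\Delta$. Therefore

$$1/14\le t\eta+2\Delta\le3t\eta+2\sqrt{2t\eta},$$

which forces $t\eta\ge1/2000$. $\square$

**Theorem 1:** *For every clustering, every structured lifting has $t_{\rm mix}\ge1/(8000\Lambda)$.*

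*Proof:* Let $f$ attain the minimum in (4), and take $\gamma(x,y)=(g(x)+g(y))/2$. Since inflow equals outflow at $x$,

$$\hat\pi(x)\big(\gamma^+(x)-\gamma^-(x)\big)=\frac12\sum_y\big(\hat Q(x,y)-\hat Q(y,x)\big)\big(g(y)-g(x)\big).$$

By (3), the inter-cluster terms vanish. By (2), it follows that $\|\gamma^+-\gamma^-\|_1\le2\sum_{E_{\rm in}}Q_e|\nabla_e(f^2)|\le2\Lambda$. Moreover $\chi(\gamma(x,y),g(x))\le(\sqrt{g(x)}-\sqrt{g(y)})^2$, so the sum in (6) is at most $2D(f)\le2\Lambda$. Thus $\eta\le4\Lambda$, and Lemma 1 applies. $\square$

### B. Crossing a Reversible Link

The matching construction borrows the principle of the counterflow heat exchanger [11]. Two streams run in opposite directions, one on each side of a link, and are coupled symmetrically at many points.

An *exchanger of width $w$* has states $a_1,\dots,a_w$ and $b_1,\dots,b_w$, and two exits denoted $a_{w+1}$ and $b_0$. It is entered at $a_1$ or at $b_w$. For $1\le i\le w$ it has the following arcs, all with equal flow:

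$$a_i\to a_{i+1},\qquad b_i\to b_{i-1},\qquad a_i\to b_i,\qquad b_i\to a_i.$$

Only the last two kinds join the two sides, and they obey detailed balance. The walk *crosses* if it enters on one side and exits on the other. Otherwise it is *turned back*.

**Lemma 2:** *From either entrance, the walk crosses with probability $w/(w+2)\ge\exp(-2/w)$, and it exits after $2w$ moves on average. From any state of the exchanger, it exits after at most $(w+2)^2/4$ moves on average.*

*Proof:* Give $a_i$ the label $i+1$ and $b_i$ the label $i$. The label performs a simple random walk until it reaches $0$ or $w+2$, which are the two exits. The entrances have labels $2$ and $w$. The claims are now the gambler's ruin formulas. $\square$

A *channel* is a walk $v_0,\dots,v_j$ in the network, with $j\ge0$, together with positive integer widths $w_1,\dots,w_j$ for its steps. We require that $w_i=1$ on intra-cluster steps, and that $\sum1/w_i\le1$, where the sum is over inter-cluster steps. The *size* of the channel is $\max\{\sum_iw_i,\ \max_iw_i^2\}$. Its *load* on an edge $e$ is the total width of the steps that use $e$.

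A *$T$-routing* is a distribution $\nu$ on channels of size at most $T$ such that:

- the endpoints $v_0$ and $v_j$ are independent with law $\pi$;
- the mean load on each edge $e$ is at most $TQ_e$.

The next lemma adapts the flow construction of [3].

**Lemma 3:** *If a $T$-routing exists and $T\ge1$, then $T^*=O(T)$.*

*Proof:* We may assume that $T$ is an integer. Put $\theta=1/(32T)$. We specify $\hat Q$ as a flow that is balanced at every state, which determines $\hat\pi$ and $\hat P$.

Each node $v$ holds a *hub* $v^\circ$ and a *spare state* $v'$. For each channel $C$ with $\nu(C)>0$, add new states $x_i^+$ and $x_i^-$ at $v_i$, for $0\le i\le j$. Add the following arcs, each with flow $\theta\nu(C)$.

- At the two ends, add $v_0^\circ\to x_0^+$, $x_j^+\to v_j^\circ$, $v_j^\circ\to x_j^-$ and $x_0^-\to v_0^\circ$.
- For an intra-cluster step $i$, add $x_{i-1}^+\to x_i^+$ and $x_i^-\to x_{i-1}^-$.
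- For an inter-cluster step $i$, add a new exchanger of width $w_i$, with its $a$-states at $v_{i-1}$ and its $b$-states at $v_i$. It is entered by $x_{i-1}^+\to a_1$ and $x_i^-\to b_{w_i}$. Its exits are $b_0=x_i^+$ and $a_{w_i+1}=x_{i-1}^-$.

These arcs put equal flows, at most $\theta TQ_e\le Q_e$, on the two directions of each edge $e=uv$. Place the rest of $Q_e$ on $u'\to v'$ and on $v'\to u'$. Give $v^\circ\to v'$ and $v'\to v^\circ$ flow $\theta\pi(v)$ each, and give $v^\circ$ a loop with flow $\pi(v)/4$.

An exchanger of width $w$ uses $w+1\le2w$ arcs inside each of its two nodes. The flow used so far inside node $v$ is therefore at most

$$2\theta T\sum_{e\ni v}Q_e+4\theta\pi(v)+2\theta\pi(v)+\frac{\pi(v)}4\le\frac{15}{32}\pi(v)<Q(v,v).$$

Place the remainder on a loop at $v'$. The resulting flow is balanced and satisfies (2) and (3).

A *run* starts at a state $x_i^\pm$ and ends when the walk reaches a hub or is turned back. By Lemma 2, a run ends at a hub with probability at least $\exp(-2)$. Its mean length is at most $1+\sum_i(2w_i+1)\le4T$. A start inside an exchanger adds at most $9T/4$ steps on average, and a spare state moves to its hub with probability at least $\theta$ per step. Since $4\exp(2)+9/4<32$, the mean time to reach a hub is at most $32T$ from every state.

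A hub is left with probability $3\theta/(1/4+3\theta)$ per step, which lies between $1/(4T)$ and $3/(8T)$. On leaving, the walk enters the state $x_0^+$ of a channel ending at $v$ with probability $\pi(v)/3$, whichever hub it leaves.

Now fix a starting state $x$ and a node $v$. Each of the following events has the stated conditional probability given the previous ones.

1. A hub is reached within $64T$ steps, with probability at least $1/2$.
2. It is left within $8T$ further steps, into the state $x_0^+$ of a channel ending at $v$, with probability at least $\pi(v)/6$.
3. The first run reaches $v^\circ$ within $64T$ steps, with probability at least $\exp(-2)-1/16>1/16$.
4. The walk stays at $v^\circ$ until time $136T$, with probability at least $(1-3/(8T))^{136T}\ge(5/8)^{136}$.

Hence $\hat P^{136T}(x,v^\circ)\ge c\,\pi(v)$ for an absolute constant $c>0$. Every state can be reached from some hub, so the chain is irreducible. Doeblin's criterion completes the proof. $\square$

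### C. Upper Bound

It remains to find a good routing. We follow the duality scheme of Leighton and Rao [12]. The choice of widths corresponds to the length functions in Kahale's canonical path bound [13]. Here the linear and the quadratic costs must be controlled along the same path.

**Lemma 4:** *Let $R=100/\Lambda$ and $r=\ln(2/\sqrt{\pi_{\min}})$. Then a $T$-routing exists for $T=64Rr^2$.*

*Proof:* There are finitely many channels of size at most $T$, so the minimax theorem applies. It suffices to fix prices $\ell_e\ge0$ with $\sum_eQ_e\ell_e=1$, and to find a channel of size at most $T$ for each pair $(u,v)$ such that the cost $\sum_i\ell_{e_i}w_i$ has mean at most $T$ under $\pi\otimes\pi$. Here $e_i$ is the edge used by step $i$. Note that $R\ge200$ and $r>1$.

*Step 1: A large ball.* Give edge $e$ the length

$$d_e=(1+\ell_e)/R\ \text{ on }E_{\rm in},\qquad d_e=\sqrt{(1+\ell_e)/R}\ \text{ on }E_{\rm out},$$

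and let $d$ be the shortest-path metric. We claim that some ball $B=\{v:d(o,v)<r\}$ has $\pi(B)>1/2$.

Suppose not. Define vectors $h_v\in\mathbb R^V$ by $h_v(z)=(\exp(-d(z,v))-\exp(-r))_+$. In the Euclidean norm, $|h_v|\ge1/2\ge\sqrt N\exp(-r)$. For an edge $e=uv$,

$$|h_u(z)-h_v(z)|\le d_e\big(h_u(z)+h_v(z)+\exp(-r)\big).$$

Hence $|h_u-h_v|\le3d_e\max\{|h_u|,|h_v|\}$, and the unit vectors $h_u/|h_u|$ and $h_v/|h_v|$ are within distance $6d_e$.

Put $f_z(v)=h_v(z)/|h_v|$. Then $\sum_z(\nabla_ef_z)^2\le36d_e^2$, and the Cauchy–Schwarz inequality gives $\sum_z|\nabla_e(f_z^2)|\le12d_e$. Each $f_z$ is supported on a ball of mass at most $1/2$, and $\sum_z\|f_z\|^2=1$. Since $\sum_eQ_e\le1/4$ by (1),

$$\Lambda\le\sum_z\mathcal E(f_z)\le\frac{36}R\sum_eQ_e(1+\ell_e)\le\frac{45}R<\Lambda .$$

This contradiction proves the claim.

*Step 2: Paths to the ball.* For a walk with $n_{\rm in}$ intra-cluster steps and $n_{\rm out}$ inter-cluster steps, define

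$$\alpha=\frac{n_{\rm in}}R+\frac{n_{\rm out}}{\sqrt R},\qquad\xi=\sum_{\rm in}\ell_{e_i},\qquad\zeta=\sum_{\rm out}\sqrt{\ell_{e_i}},\qquad\psi=\sqrt R\,(\exp\alpha-1).$$

Let $f(v)$ be the minimum of $(\xi+\zeta^2+\psi^2)^{1/2}$ over walks from $v$ to $B$, and let $\omega_v$ attain it. Then $f=0$ on $B$.

Let $e=uv$ with $f(u)\ge f(v)$, and prepend $e$ to $\omega_v$. This multiplies $\psi+\sqrt R$ by $\exp(1/R)$ if $e\in E_{\rm in}$, and by $\exp(1/\sqrt R)$ otherwise. With $\psi=\psi(\omega_v)$, we get

$$\begin{aligned}f(u)^2-f(v)^2&\le\ell_e+(\exp(2/R)-1)(\psi+\sqrt R)^2&&\text{if }e\in E_{\rm in},\\(f(u)-f(v))^2&\le\ell_e+(\exp(1/\sqrt R)-1)^2(\psi+\sqrt R)^2&&\text{if }e\in E_{\rm out}.\end{aligned}$$

The second line is the triangle inequality for the vector $(\sqrt\xi,\zeta,\psi)$. Both right-hand sides are at most $\ell_e+8(f(v)^2+R)/R$. Summing and using (1),

$$\frac{100}R\|f\|^2=\Lambda\|f\|^2\le\mathcal E(f)\le3+\frac4R\|f\|^2 .$$

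Thus $\|f\|^2\le R/32$. In particular $\psi(\omega_v)^2\le f(v)^2\le R/\pi_{\min}$, so $\alpha(\omega_v)\le r$ for every $v$.

*Step 3: Channels.* Join $u$ to $v$ by four pieces: the walk $\omega_u$, a shortest path to $o$, a shortest path to the end of $\omega_v$, and $\omega_v$ reversed. Each middle piece has $\alpha\le r$, $\xi\le Rr$ and $\zeta\le r\sqrt R$. The whole walk therefore satisfies

$$\alpha\le4r,\qquad\xi+\zeta^2\le4\big(f(u)^2+f(v)^2+4Rr^2\big).$$

The last expression has mean at most $17Rr^2$. On the inter-cluster steps of this walk, set

$$w_i=\min\big\{2n_{\rm out},\ \lceil2\zeta/\sqrt{\ell_{e_i}}\rceil\big\},$$

with $w_i=2n_{\rm out}$ when $\ell_{e_i}=0$. The reciprocals sum to at most $1/2+1/2$, so this defines a channel. Its cost is at most $\xi+3\zeta^2$, which has mean at most $51Rr^2$. Finally, $n_{\rm in}\le4rR$ and $n_{\rm out}\le4r\sqrt R$. Hence $\sum w_i\le36Rr^2$ and $\max w_i^2\le64Rr^2$. $\square$

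Theorem 1 and Lemmas 3 and 4 together give the characterization.

**Theorem 2:** *There are absolute constants $c,c'>0$ such that, for every lazy irreducible reversible chain and every clustering,*

$$\frac c\Lambda\le T^*\le\frac{c'\log^2(1/\pi_{\min})}\Lambda. \tag{8}$$

At least one logarithm is needed. On bounded-degree expanders $\Lambda=\Theta(1)$, while any walk needs $\Omega(\log N)$ steps to spread. We do not know whether the second logarithm is ever needed. On the torus, an explicit routing removes both.

**Corollary 1:** *For the lazy simple random walk on the $n\times n$ torus, $n\ge3$, divided into $s\times s$ equal squares, $T^*=\Theta(ns)$.*

*Proof:* Here $Q_e=1/(8n^2)$. Route each pair eastward and then northward, with width $2s$ on the inter-cluster steps, of which there are at most $2s$. Each edge is used with probability at most $1/n$, and each channel has size at most $2n+4s^2$. This is a $16ns$-routing, so Lemma 3 gives the upper bound.

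For $s<8$, the lower bound follows from Theorem 1 and $\Lambda\le\Phi=O(1/n)$. For $s\ge8$, let $f=(\lfloor s/4\rfloor-i)_+$ on the columns of clusters at cyclic distance $i$ from a fixed one. Then $\pi(f>0)\le1/2$, $\|f\|^2=\Theta(s^2)$ and $\mathcal E(f)\le s/(8n)$. Thus $\Lambda=O(1/(ns))$. $\square$

*Remark:* For $s=o(n)$, this optimum is below the $O(s^{1/2}n^{3/2})$ stated in [1]. The edge process of [1] itself, however, is slower than stated there. Suppose that it turns left and right with probability $p=q/n\le1/3$ each. Its steps $W_t$ satisfy $\mathbb E[W_{t+1}\mid W_t]=(1-2p)W_t$, so $\mathbb E|W_1+\dots+W_t|^2\le t/p$. Up to time $pn^2/64$, it is therefore within distance $n/4$ of its start with probability at least $3/4$. For $n\ge5$ this gives $t_{\rm mix}\ge qn/64$. The bound $O(\sqrt q\,n)$ for $q\to\infty$ in Theorem 1 of [1] thus fails, and so does the case $s=1$ of its Theorem 2. This calculation is standard, and the diffusive behavior of the non-backtracking walk is known [14].

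## IV. PERFORMANCE-COMPLEXITY ANALYSIS FOR STRUCTURED LIFTINGS

Theorem 2 places no limit on resources. We now say that a structured lifting has *complexity at most $(m,k,\beta)$* if:

- every cluster has at most $m$ nodes;
- every node holds at most $k$ states;
- from every node, $P$ moves to another node of the same cluster with probability at most $\beta$.

The last parameter measures the share of a node's traffic that may violate detailed balance. For integers $m,k\ge2$ and $1/\tau\le\beta\le1$, define

$$T_0=\max\Big\{\Big(\frac\tau\beta\Big)^{1/2},\ \Big(\frac\tau m\Big)^{2/3},\ \frac\tau{km^2}\Big\}. \tag{9}$$

**Theorem 3:** *Let $P$ be lazy and reversible with relaxation time $\tau$, and let $m,k,\beta$ be as above. Every structured lifting of complexity at most $(m,k,\beta)$ has $t_{\rm mix}=\Omega(T_0)$.*

*Proof:* Let $f=f_0$ be as in (5). We treat the three terms in turn.

*Traffic.* By the Cauchy–Schwarz inequality,

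$$\sum_{E_{\rm in}}Q_e|\nabla_e(f^2)|\le\sqrt\lambda\,\Big(\sum_{uv\in E_{\rm in}}Q_{uv}\,(f(u)+f(v))^2\Big)^{1/2}\le\sqrt{2\beta\lambda}.$$

Since $\lambda\le\beta$, we obtain $\Lambda\le\lambda+\sqrt{2\beta\lambda}\le3\sqrt{\beta\lambda}$. Theorem 1 gives the first term.

*Cluster size.* We show that $\Lambda\le30(m\lambda)^{2/3}$. This is trivial if $m\lambda>1$. Otherwise put $\delta=(\lambda/m^2)^{1/3}\le1/m$.

We modify $f$ by closing the small gaps between its values in each cluster. List the positive values in a cluster as $f_1\le f_2\le\cdots$. Set $\tilde f_1=f_1$ and

$$\frac{\tilde f_{i+1}}{\tilde f_i}=\begin{cases}1&\text{if }f_{i+1}/f_i\le1+\delta,\\f_{i+1}/f_i&\text{otherwise.}\end{cases}$$

Zero values stay zero. Then $\exp(-m\delta)f\le\tilde f\le f$.

Consider $uv\in E_{\rm in}$ with $f(u)\ge f(v)$. If $\tilde f(u)\ne\tilde f(v)$, then $f(u)>(1+\delta)f(v)$ and $f(v)/f(u)\le\tilde f(v)/\tilde f(u)\le1$. Consequently

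$$0\le\tilde f(u)^2-\tilde f(v)^2\le f(u)^2-f(v)^2\le\frac3\delta\,(f(u)-f(v))^2 .$$

For $e=uv\in E_{\rm out}$, the bound $0\le f-\tilde f\le m\delta f$ gives

$$(\nabla_e\tilde f)^2\le2(\nabla_ef)^2+2m^2\delta^2\big(f(u)^2+f(v)^2\big).$$

Summing and using (1), we get $\mathcal E(\tilde f)\le3\lambda/\delta+m^2\delta^2=4(m\lambda)^{2/3}$. Since $\|\tilde f\|^2\ge\exp(-2)$, the claim follows. Theorem 1 gives the second term.

*Memory.* We decompose the flow into cycles, as in [8]. By (3), the inter-cluster part of $\hat Q$ is a sum of cycles of length two. The remainder is balanced, so it is a sum of simple cycles, each inside one cluster. Thus $\hat Q=\sum_Cq_C\mathbf 1_C$, where $q_C>0$ and each cycle $C$ has at most $km$ states and visits at most $m$ nodes.

Let $g_C$ be the value of $g=f^2\circ\varphi$ at one state of $C$, and put

$$\gamma(x,y)=\frac1{\hat Q(x,y)}\sum_{C\ni(x,y)}q_C\,g_C .$$

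Each cycle through $x$ enters it once and leaves it once, so $\gamma^+=\gamma^-$. Any two nodes visited by $C$ are joined by fewer than $m$ of its arcs. For $x\in C$ we therefore have

$$\chi(g_C,g(x))\le2\big(\sqrt{g_C}-\sqrt{g(x)}\big)^2\le2m\sum_{(y,z)\in C}\big(f(\varphi(y))-f(\varphi(z))\big)^2 .$$

Since $\chi$ is convex in its first argument,

$$\eta\le\sum_Cq_C\sum_{x\in C}\chi(g_C,g(x))\le2km^2\cdot2D(f)\le4km^2\lambda .$$

Lemma 1 gives the third term. $\square$

A chain of exchangers meets all three bounds at once.

**Theorem 4:** *Let $\tau\ge1$, let $m,k\ge2$ be integers, and let $1/\tau\le\beta\le1$. There is a lazy reversible chain on a weighted network, with relaxation time $\Theta(\tau)$, that has a clustering and a structured lifting of complexity at most $(m,k,\beta)$ with $t_{\rm mix}=O(T_0)$.*

*Proof:* We build the lifting first and take $P$ to be its projection. Fix integers $\mu,j\ge1$ and a real number $\sigma\ge2$, and put $w=j\mu$.

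*Construction.* There are clusters $0,\dots,w$. Each is a path with nodes $1,\dots,2\mu$, and its states form the directed cycle

$$b_w\to\cdots\to b_1\to p_1\to\cdots\to p_\mu\to a_1\to\cdots\to a_w\to q_\mu\to\cdots\to q_1\to b_w .$$

For $1\le i\le\mu$, node $i$ holds $p_i$ and the states $b_l$ with $(i-1)j<l\le ij$. Node $\mu+i$ holds $q_i$ and the states $a_l$ for the same values of $l$. The cycle traverses each edge of the path once in each direction.

For $0\le h<w$ and every $l$, join $a_l$ in cluster $h$ to $b_l$ in cluster $h+1$ by arcs in both directions. Consecutive clusters then share an exchanger of width $w$.

Give all these arcs weight 1. Give every state a loop of weight $\sigma$, except the state $p_1$ of cluster 0. This state is the *hub*, and its loop has weight $\sigma w^2$. The total weight is $Z=\Theta(\sigma w^2)$, and $\hat Q$ is the weight divided by $Z$.

This flow is balanced and satisfies (3). Its projection is symmetric, so it defines a reversible chain $P$, which is lazy because $\sigma\ge2$. The complexity is at most

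$$\big(2\mu,\ j+1,\ 2/(\sigma j)\big). \tag{10}$$

*Relaxation time.* Assign position $h\mu+i$ to node $i$ of cluster $h$. There are $n=(w+2)\mu$ positions. Each is occupied by one or two nodes and has mass at least $\sigma j/Z=\Omega(1/n)$. Inter-cluster edges join nodes with equal positions, and intra-cluster edges have flow $1/Z$. The position function thus has variance $\Omega(n^2)$ and $D\le2n/Z$.

Conversely, the network has at most $2n$ nodes and every edge has flow at least $1/Z$. Hence $\mathrm{Var}_\pi f\le(\max f-\min f)^2\le2nZ\,D(f)$ for every $f$. The relaxation time is therefore

$$\Theta(nZ)=\Theta(\sigma w^2\cdot j\mu^2). \tag{11}$$

*Mixing time.* Count only the moves that are not loops. Start outside the exchangers, and follow the walk until it reaches the hub or is turned back. At worst it travels to the last cluster and returns, meeting at most $2w$ exchangers. By Lemma 2, this attempt takes $O(w^2)$ moves on average and reaches the hub with probability at least $\exp(-4)$. A start inside an exchanger adds $O(w^2)$ moves on average.

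Away from the hub, a move takes at most $1+\sigma$ steps on average. So the mean hitting time of the hub is at most $c_1\sigma w^2$ from every state, with $c_1$ absolute. The hub is left with probability $1/(1+\sigma w^2)$ per step. At time $\lceil2c_1\sigma w^2\rceil$, the walk is thus at the hub with probability bounded below by an absolute constant. Doeblin's criterion gives

$$t_{\rm mix}=O(\sigma w^2). \tag{12}$$

*Parameters.* Let $S=\tau/T_0$. By (9),

$$1\le S\le km^2,\qquad S\le\beta T_0\le T_0,\qquad S^2/m^2\le T_0 .$$

Choose

$$\mu=\min\{\lfloor m/2\rfloor,\lfloor\sqrt S\rfloor\},\qquad j=\min\{k-1,\lfloor S/\mu^2\rfloor\},\qquad\sigma=18T_0/w^2 .$$

Then $S/18\le j\mu^2\le S$. The lower bound is clear if either minimum is attained by its second term. Otherwise $j\ge k/2$ and $\mu\ge m/3$, which also suffices. Next,

$$w^2\le S^2/\mu^2\le\max\{9S^2/m^2,\ 4S\}\le9T_0,$$

so $\sigma\ge2$. Finally, $2/(\sigma j)=j\mu^2/(9T_0)\le\beta$.

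By (10), the complexity is at most $(m,k,\beta)$. By (11), the relaxation time is $\Theta(T_0S)=\Theta(\tau)$. By (12), $t_{\rm mix}=O(T_0)$. $\square$

Over all weighted networks, the largest speedup $\tau/t_{\rm mix}$ is therefore of order

$$\min\big\{(\beta\tau)^{1/2},\ (m^2\tau)^{1/3},\ km^2\big\}. \tag{13}$$

Memory can substitute for cluster size, through the product $km^2$, but only up to the ceiling $(m^2\tau)^{1/3}$. With singleton clusters, Theorem 1 allows only a constant speedup. With clusters of two nodes and no limit on $k$ or $\beta$, the best possible mixing time drops to order $\tau^{2/3}$, and reaching it requires order $\tau^{1/3}$ states at some node. The full square-root speedup requires $\beta=\Omega(1)$ and clusters of $\Omega(\tau^{1/4})$ nodes. On a suitable network, clusters of that size achieve it with two states per node.

## V. CONCLUSIONS

We have studied liftings of a lazy reversible chain that must obey detailed balance between clusters. For every network and clustering, their best mixing time is the inverse mixed conductance, up to a factor $O(\log^2(1/\pi_{\min}))$. Under limits on cluster size, memory and intra-cluster traffic, their largest speedup over weighted networks is given by (13), up to constants. Two questions remain open: whether one logarithm suffices in (8), and what replaces $\Lambda$ on a general network when each gateway may hold only one state.
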